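# Trilinear Monomials with Mixed Sign Domains: A Short Proof of the Envelope Facet Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Envelopes of trilinear monomials are basic components of relaxations in global optimization. Meyer and Floudas (2004) determined all facets of the convex and concave envelopes of $x_1x_2x_3$ over a full-dimensional box in which at least one interval contains zero. Their theorem consists of eighteen lists of equations. This paper gives a short, self-contained proof of all eighteen, including boundary cases. Changing the signs of variables reduces both envelopes to one normal form. In that form, three linear identities show both that the listed equations define facets and that there are no others. No triangulation of the box is needed.

**Key words:** Concave envelope, Convex envelope, Facets, Trilinear monomial

## 1. Introduction

Branch and bound methods for nonconvex problems replace each nonlinear term by convex lower and concave upper bounds. The tightest such bounds are the *convex envelope*, which is the largest convex underestimator, and the *concave envelope*, which is the smallest concave overestimator. Explicit formulas for them are valuable because the domain changes at every node of the search.

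The envelopes of a bilinear monomial over a rectangle are due to McCormick (1976) and Al-Khayyal and Falk (1983). Rikun (1997) proved that multilinear functions over boxes have polyhedral envelopes. Meyer and Floudas (2004) found all facets for a trilinear monomial with a mixed sign domain, and later gave an algorithm for edge-concave functions of three variables (Meyer and Floudas, 2005). In higher dimension, Tawarmalani et al. (2013) obtained concave envelopes under a supermodularity assumption, and Lee et al. (2026) treated monomials over nonnegative boxes with at most one positive lower bound. Makhoul and Speakman (2025) computed the volume of the trilinear hull over general boxes.

This paper reproves the theorem of Meyer and Floudas (2004). The formulas are theirs, and the contribution is the proof. Its idea is to orient the box so that the diagonal joining the lower and upper corners has the least sum of function values among the four main diagonals. An affine underestimator that is exact at both ends of any main diagonal must then be exact at both ends of this one. This leaves very few candidates for a facet.

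Throughout, $f(x)=x_1x_2x_3$ and $\mathbf x=\prod_{k=1}^3[\underline x_k,\overline x_k]$ with $\underline x_k<\overline x_k$, as in the original theorem. Put

$$
\begin{aligned}
\underline{\mathcal C}_3(\mathbf x)&=\operatorname{conv}\{(x,w):x\in\mathbf x,\ w\ge f(x)\},\\
\overline{\mathcal C}_3(\mathbf x)&=\operatorname{conv}\{(x,w):x\in\mathbf x,\ w\le f(x)\}.
\end{aligned}
$$

An affine function is called a *lower facet* if its graph is the affine hull of a facet of $\underline{\mathcal C}_3(\mathbf x)$. *Upper facets* are defined in the same way from $\overline{\mathcal C}_3(\mathbf x)$. The only preliminary is the following standard fact (see Rikun, 1997), which is proved in the appendix.

**PROPOSITION 1.1.** *The convex envelope of $f$ over $\mathbf x$ is the maximum of the lower facets. An affine function $A$ is a lower facet if and only if $A\le f$ at the eight vertices of $\mathbf x$ and the vertices at which $A=f$ do not lie in one plane.*

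## 2. Classes of Candidate Facets

For a vertex $v$ of $\mathbf x$ with opposite vertex $v^*$, define

$$
\delta(v)=2f(v)+f(v^*)-\sum_{v'\text{ adjacent to }v}f(v').
$$

Fix any vertex $u$, called the *base*, and let $l=u^*$. Write $u^k$ and $l^k$ for the neighbours of $u$ and $l$ in coordinate direction $k$. The four pairs of opposite vertices are $\{u,l\}$ and $\{u^k,l^k\}$, $k=1,2,3$. Put $d_k=u_k-l_k$ and $\delta=\delta(u)$. The letters $i,j,k$ always denote a permutation of $1,2,3$.

The candidate facets are built from the affine functions

$$
\begin{aligned}
T_v(x)&=v_2v_3x_1+v_1v_3x_2+v_1v_2x_3-2v_1v_2v_3,\\
R_k(x)&=T_u(x)+\delta\,\frac{u_k-x_k}{d_k},\\
Z(x)&=T_u(x)+\frac{\delta}{2}\left(\sum_{m=1}^3\frac{u_m-x_m}{d_m}-1\right),\\
S_{ijk}(x)&=u_ju_kx_i+l_iu_kx_j+l_il_jx_k-l_iu_ju_k-l_il_ju_k.
\end{aligned}
\tag{2.1}
$$

*Table I.* The candidates. The last column is used in Lemma 2.1.

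| Candidate | Agrees with $f$ at | Test |
|---|---|---|
| $T_u$ | $u,\ u^1,\ u^2,\ u^3$ | $\delta\ge0$ |
| $Z$ | $l,\ u^1,\ u^2,\ u^3$ | $\delta\ge0$ |
| $T_{l^k}$ | $l,\ l^k,\ u^i,\ u^j$ | $u_k\ge0$ |
| $R_k$ | $u,\ l,\ u^i,\ u^j$ | $\delta\le0\le u_k$ |
| $S_{ijk}$ | $u,\ l,\ u^i,\ l^k$ | $u_k\le0$ |

The middle column holds for every base. The tangent function $T_v$ agrees with $f$ along the three edges at $v$. Since $u^1+u^2+u^3=2u+l$, it follows that $T_u(l)=f(l)-\delta$, which gives the entries for $Z$ and $R_k$. The function $S_{ijk}$ equals $f$ at $u$ and has the same slope as $f$ along each edge of the path $u,u^i,l^k,l$. Each quadruple in the table is affinely independent, so it determines its candidate.

These are the four facet classes of Meyer and Floudas (2004), who write $R_k$ and $Z$ in the expanded forms

$$
\begin{aligned}
R_k&=u_ju_kx_i+u_iu_kx_j+\frac{\theta}{d_k}(x_k-l_k)-f(u^i)-f(u^j)+f(l),\\
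Z&=f(l)+\sum_{k=1}^3\frac{f(u^i)+f(u^j)-f(u^k)-f(l)}{2d_k}\,(x_k-l_k),
\end{aligned}
$$

where $\theta=f(u^i)+f(u^j)-f(u)-f(l)$.

Call a box with lower corner $l$ and upper corner $u$ *normal* if

$$
l_k\le0\quad\text{and}\quad u_iu_j\le l_il_j\qquad\text{for all }i,j,k.
\tag{2.2}
$$

The base of a normal box is always taken to be its upper corner. The next two lemmas are proved in Section 5.

**LEMMA 2.1.** *Over a normal box, a candidate in Table I is a lower facet if and only if it passes its test.*

**LEMMA 2.2.** *Over a normal box, every lower facet is a candidate in Table I.*

## 3. Main Results: The Convex Envelope

Only two kinds of facet list occur. For a base $u$ and a set $M\subseteq\{1,2,3\}$, put

$$
\begin{aligned}
\mathcal F_5(u)&=\{T_u,\ T_{l^1},\ T_{l^2},\ T_{l^3},\ Z\},\\
\mathcal F_6(u,M)&=\bigcup_{k\in M}\{T_{l^k},R_k\}\ \cup\ \bigcup_{k\notin M}\{S_{ijk},S_{jik}\}.
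\end{aligned}
$$

Members of a list may coincide for special values of the bounds.

**THEOREM 3.1.** *Let $\mathbf x$ be normal.*

1. *If $\delta\ge0$, the set of lower facets is $\mathcal F_5(u)$.*
2. *If $\delta\le0$, it is $\mathcal F_6(u,M)$, where $M$ is any set such that $u_k\ge0$ for $k\in M$ and $u_k\le0$ for $k\notin M$.*

### 3.1. THE SIX SIGN CASES

Let $x,y,z$ be the variables in some order. Mark a variable $+$ if its lower bound is nonnegative, $-$ if its upper bound is nonpositive, and $\pm$ if its interval contains zero. If two marks apply, either may be chosen. Call a vertex *even* or *odd* according to the number of its coordinates that are at their lower bounds.

**THEOREM 3.2** (Meyer and Floudas, 2004, Section 3). *Suppose that $\mathbf x$ satisfies a row of Table II. Let $u$ be the base in that row and $M$ the set of indices of the variables marked $\pm$. The set of lower facets is $\mathcal F_5(u)$ in Case 3a and $\mathcal F_6(u,M)$ in every other case.*

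*Table II.* Cases for the convex envelope.

| Case | Marks of $x,y,z$ | Further condition | Base $u$ |
|---|---|---|---|
| 1 | $+,+,\pm$ | none | $(\underline x,\underline y,\overline z)$ |
| 2 | $+,\pm,\pm$ | $\overline y\,\underline z\le\underline y\,\overline z$ | $(\underline x,\underline y,\overline z)$ |
| 3a | $\pm,\pm,\pm$ | $\delta(v)\ge0$ for all even $v$ | $(\overline x,\overline y,\overline z)$ |
| 3b | $\pm,\pm,\pm$ | $\delta(u)\le0$ | $(\overline x,\overline y,\overline z)$ |
| 3c | $\pm,\pm,\pm$ | $\delta(u)\le0$ | $(\overline x,\underline y,\underline z)$ |
| 4 | $+,\pm,-$ | none | $(\underline x,\underline y,\overline z)$ |
| 5a | $\pm,\pm,-$ | $\overline x\,\overline y\le\underline x\,\underline y$ | $(\overline x,\overline y,\overline z)$ |
| 5b | $\pm,\pm,-$ | $\underline x\,\underline y\le\overline x\,\overline y$ | $(\underline x,\underline y,\overline z)$ |
| 6 | $\pm,-,-$ | none | $(\overline x,\overline y,\overline z)$ |

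Up to the order of the variables, the rows cover every box in which some interval contains zero. In Case 2 one may exchange $y$ and $z$. If the condition of Case 3a fails, an even vertex with $\delta(v)<0$ serves as the base of Case 3b or, after reordering, of Case 3c.

Substituting the bases into (2.1) gives the nine original lists, with the original case numbers. The conditions in Cases 2 and 5 are the original ones divided by the length of an interval.

### 3.2. ILLUSTRATION 1

The first example of Meyer and Floudas (2004) is $[-1,2]\times[-5,-2]\times[-3,5]$. It falls under Case 5b with $(x,y,z)=(x_1,x_3,x_2)$. In the order $x_1,x_2,x_3$, the data are $u=(-1,-2,-3)$, $l=(2,-5,5)$, $\delta=-69$ and $M=\{1,3\}$. The lower facets are

$$
\begin{aligned}
T_{l^1}&=-25x_1-5x_2+5x_3-50, & R_1&=-17x_1+3x_2+2x_3-11,\\
T_{l^3}&=15x_1-6x_2-10x_3-60, & R_3&=6x_1+3x_2-\tfrac{53}{8}x_3-\tfrac{111}{8},\\
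S_{132}&=6x_1+10x_2-4x_3+8, & S_{312}&=-10x_1+10x_2+2x_3+10.
\end{aligned}
$$

## 4. Main Results: The Concave Envelope

### 4.1. THE SIX SIGN CASES

The same two kinds of list describe the concave envelope, now with an odd base.

**THEOREM 4.1** (Meyer and Floudas, 2004, Section 4). *Suppose that $\mathbf x$ satisfies a row of Table III. Let $u$ be the base in that row and $M$ the set of indices of the variables marked $\pm$. The set of upper facets is $\mathcal F_5(u)$ in Case 3a and $\mathcal F_6(u,M)$ in every other case.*

*Table III.* Cases for the concave envelope.

| Case | Marks of $x,y,z$ | Further condition | Base $u$ |
|---|---|---|---|
| 1 | $+,+,\pm$ | none | $(\underline x,\underline y,\underline z)$ |
| 2a | $+,\pm,\pm$ | $\underline y\,\underline z\le\overline y\,\overline z$ | $(\underline x,\underline y,\underline z)$ |
| 2b | $+,\pm,\pm$ | $\overline y\,\overline z\le\underline y\,\underline z$ | $(\underline x,\overline y,\overline z)$ |
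| 3a | $\pm,\pm,\pm$ | $\delta(v)\le0$ for all odd $v$ | $(\underline x,\underline y,\underline z)$ |
| 3b | $\pm,\pm,\pm$ | $\delta(u)\ge0$ | $(\underline x,\underline y,\underline z)$ |
| 3c | $\pm,\pm,\pm$ | $\delta(u)\ge0$ | $(\underline x,\overline y,\overline z)$ |
| 4 | $+,\pm,-$ | none | $(\underline x,\overline y,\overline z)$ |
| 5 | $\pm,\pm,-$ | $\overline x\,\underline y\le\underline x\,\overline y$ | $(\underline x,\overline y,\overline z)$ |
| 6 | $\pm,-,-$ | none | $(\underline x,\overline y,\overline z)$ |

These rows are exhaustive for the same reasons as those of Table II, and they give the other nine original lists.

### 4.2. ILLUSTRATION 2

The second example of Meyer and Floudas (2004) is $[-2,1]\times[-3,1]\times[-4,1]$. The values of $\delta(v)$ at the odd vertices are $-73,-7,-17,-23$, so Case 3a applies. The upper facets are the four functions $T_v$ with $v$ odd, together with

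$$
Z=-\tfrac16x_1-\tfrac98x_2-\tfrac{13}{10}x_3+\tfrac{431}{120}.
$$

Their numerical illustration shows the first coefficient with a positive sign. Their general formula gives the value above.

## 5. Proofs

### 5.1. THREE IDENTITIES

Consider any box with lower corner $l$ and upper corner $u$, so that all $d_k>0$. Put

$$
p_k=u_kd_id_j,\qquad q_k=-l_kd_id_j,\qquad e_k=d_k(l_il_j-u_iu_j).
$$

The box is normal exactly when all $q_k$ and $e_k$ are nonnegative. For every affine function $A$, the *gap* $g=f-A$ satisfies

$$g(u)+g(l^k)=g(u^i)+g(u^j)+p_k,\tag{5.1}$$

$$g(l^i)+g(l^j)=g(l)+g(u^k)+q_k,\tag{5.2}$$

$$g(u^k)+g(l^k)=g(u)+g(l)+e_k.\tag{5.3}$$

Indeed, in each identity the two pairs of vertices have the same midpoint, so $A$ cancels. The first two identities are then the mixed second differences of $f$ on the faces $x_k=u_k$ and $x_k=l_k$. The third is the sum of $f(u^k)-f(u)=-d_ku_iu_j$ and $f(l^k)-f(l)=d_kl_il_j$.

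Subtracting (5.3) from (5.1) gives

$$2g(u)+g(l)-g(u^1)-g(u^2)-g(u^3)=p_k-e_k=\delta,\tag{5.4}$$

where the last equality is the case $A=0$.

### 5.2. NORMAL BOXES

*Proof of Lemma 2.1.* By Proposition 1.1, a candidate is a lower facet exactly when its gap is nonnegative at every vertex. Inserting its four zero gaps from Table I into (5.1), (5.2) and (5.4) gives

$$
\begin{array}{lll}
T_u: & g(l)=\delta, &\\
Z: & g(u)=\delta/2, &\\
T_{l^k}: & g(u)=p_k, &\\
R_k: & g(u^k)=-\delta, & g(l^k)=p_k,\\
S_{ijk}: & g(u^j)=-p_k, & g(l^j)=q_i\ge0.
\end{array}
$$

The tests say precisely that these gaps are nonnegative. When they are, $g(u)$ and $g(l)$ are nonnegative. Each remaining vertex is some $u^m$ or $l^m$ opposite a vertex with zero gap. By (5.3), its gap is $g(u)+g(l)+e_m\ge0$. □

*Proof of Lemma 2.2.* Let $A$ be a lower facet and $C$ the set of vertices with zero gap. The set $C$ is not coplanar, so $|C|\ge4$. It suffices to find a quadruple of Table I in $C$. All gaps are nonnegative, so (5.3) shows:

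$$\text{if }C\text{ contains two opposite vertices, then }u,l\in C.\tag{$*$}$$

Count how many of $l^1,l^2,l^3$ lie in $C$.

*None.* Then $C$ contains four of the five vertices $u,l,u^1,u^2,u^3$, so $A$ is $T_u$, $Z$ or some $R_k$.

*Exactly one, say $l^k$.* Suppose first that $u,l\in C$. Since $u,l,u^k,l^k$ are coplanar, $C$ contains some $u^i$ with $i\ne k$, and $A=S_{ijk}$. Otherwise, by $(*)$, $C$ has exactly one vertex from each opposite pair. Three of these are $l^k,u^i,u^j$, which lie on a face with $u$. The fourth is therefore $l$, and $A=T_{l^k}$.

*At least two, say $l^j$ and $l^k$.* By (5.2), $C$ also contains $l$ and $u^i$, and so all four vertices of the face $x_i=l_i$. It must contain a vertex off this face, and that vertex is opposite one on the face. Hence $u\in C$ by $(*)$, and $A=S_{ijk}$. □

*Proof of Theorem 3.1.* By the lemmas, the lower facets are exactly the candidates that pass their tests. It remains to account for repetitions.

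- If $\delta=0$, then $T_u=Z=R_k$ for every $k$, by (2.1).
- If $u_k=0$, then $T_{l^k}$ also agrees with $f$ at $u$, because $p_k=0$. Table I then gives $T_{l^k}=R_k=S_{ijk}=S_{jik}$.

Let $\delta\ge0$. Then $p_k=\delta+e_k\ge0$ for every $k$, so all members of $\mathcal F_5(u)$ pass. Any other candidate that passes is one of the repetitions above.

Let $\delta\le0$. All members of $\mathcal F_6(u,M)$ pass. By the second observation, the list contains every $T_{l^k}$, $R_k$ and $S_{ijk}$ that passes. The functions $T_u$ and $Z$ pass only if $\delta=0$, in which case they equal $R_1$, which also passes. □

### 5.3. REDUCTION TO A NORMAL BOX

Given a vertex $v$ of $\mathbf x$, let $\sigma$ negate the coordinates in which $v$ is at its lower bound. The *reflected box* $\sigma\mathbf x$ has upper corner $\sigma v$. Put $\varepsilon=1$ if $v$ is even and $\varepsilon=-1$ if $v$ is odd, so that $f(\sigma x)=\varepsilon f(x)$.

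The linear bijection $(x,w)\mapsto(\sigma x,\varepsilon w)$ preserves the graph of $f$. It carries $\underline{\mathcal C}_3(\sigma\mathbf x)$ onto $\underline{\mathcal C}_3(\mathbf x)$ if $v$ is even, and onto $\overline{\mathcal C}_3(\mathbf x)$ if $v$ is odd. Candidates are determined by their quadruples, so each candidate with base $\sigma v$ is carried to the candidate of the same name with base $v$. The reflected box has $\delta=\varepsilon\,\delta(v)$.

**LEMMA 5.1.** *If some interval of $\mathbf x$ contains zero, then $\mathbf x$ has a vertex of each parity whose reflected box is normal.*

*Proof.* For a box with lower corner $l$ and upper corner $u$, put $c_k=(u_k+l_k)/d_k$. Since $2(u_iu_j-l_il_j)=d_id_j(c_i+c_j)$, normality means that $c_k\le1$ and $c_i+c_j\le0$ for all $i,j,k$. Negating $x_k$ negates $c_k$, and the hypothesis says that $\min_k|c_k|\le1$. Make the two $c_k$ of largest absolute value nonpositive. The box is then normal whether or not the third variable is negated, and these two choices have opposite parities. □

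*Proof of Theorems 3.2 and 4.1.* The bases in Table II are even and those in Table III are odd. It therefore suffices to apply Theorem 3.1 to a suitable reflected box. In this proof $l$, $u$ and $\delta$ refer to that box.

*Cases 1, 2, 4, 5 and 6.* Reflect at the tabulated base. This negates every variable marked $+$ and none marked $-$. Hence all $l_k\le0$, with $u_k\ge0$ for $k\in M$ and $u_k\le0$ for $k\notin M$. If $j\notin M$, then

$$u_iu_j\le l_iu_j\le l_il_j.$$

If both $i$ and $j$ lie in $M$, the inequality $u_iu_j\le l_il_j$ is the tabulated condition. So the box is normal. For any $k\notin M$, (5.4) gives $\delta=p_k-e_k\le0$, and Theorem 3.1(2) applies.

*Cases 3b and 3c.* Reflect at the tabulated base. Then $l_k\le0\le u_k$ for all $k$, and the tabulated condition is $\delta\le0$. Thus $e_k=p_k-\delta\ge0$, the box is normal, and Theorem 3.1(2) applies.

*Case 3a.* The list $\mathcal F_5(v)$ depends only on the parity of $v$. It consists of the tangent functions at the four vertices of that parity and the function interpolating $f$ at the other four. Reflect at a vertex of the required parity given by Lemma 5.1. The tabulated condition yields $\delta\ge0$, and Theorem 3.1(1) applies. □

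## 6. Comparison with Other Approaches

### 6.1. FACET BY FACET VERIFICATION

The eighteen lists contain 106 equations. The method of Meyer and Floudas (2004) assigns each equation to one of four lemmas and checks four inequalities for it. Completeness is a separate matter, settled for each list by observing that the projected simplices cover the box.

The present proof keeps their facet classes, and (5.1) and (5.2) are the equality forms of their inequalities (5.20)–(5.25). The saving comes from the normal form together with (5.3). Validity reduces to the seven gaps displayed in the proof of Lemma 2.1. Completeness is proved once, in Lemma 2.2, without a covering argument.

### 6.2. TRIANGULATIONS AND SUPERMODULARITY

The cube has 74 triangulations in six symmetry classes, and the algorithm of Meyer and Floudas (2005) works with these classes. Organizing the triangulations by the main diagonal they use is standard (Huggins et al., 2008; De Loera et al., 2010), and observation $(*)$ is the corresponding statement for a single supporting hyperplane. The proof above needs neither the classification nor a determination of which class arises for given bounds.

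The functions $S_{ijk}$ are the path interpolants that describe envelopes of supermodular and submodular functions (Tawarmalani et al., 2013). They do not suffice here. By Table I, $S_{ijk}$ fails to underestimate $f$ over a normal box whenever $u_k>0$.

### 6.3. SIGN SYMMETRY

Makhoul and Speakman (2025, Lemma 2) use the reflections of Section 5.3 to reduce the cases in their volume computation, and they state their conditions in terms of the ratios $c_k$. Here the parity of the reflection is also tracked, so that one statement about lower facets yields both envelopes.

## 7. Conclusions

For every full-dimensional box in which some interval contains zero, each envelope of $x_1x_2x_3$ is a reflection of the convex envelope over a normal box. Over a normal box, three identities between vertex gaps determine all the facets. The eighteen lists of Meyer and Floudas are thereby obtained as instances of the two lists $\mathcal F_5$ and $\mathcal F_6$.

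## Appendix

*Proof of Proposition 1.1.* The function $f$ is affine in each variable separately. Interpolating in one coordinate at a time expresses each point $(x,f(x))$, $x\in\mathbf x$, as a convex combination of the eight points $(v,f(v))$ with $v$ a vertex. Hence $\underline{\mathcal C}_3(\mathbf x)$ is the convex hull of these points plus the upward vertical ray. It is a four-dimensional polyhedron and is the epigraph of the convex envelope. Its vertical facet inequalities hold throughout $\mathbf x\times\mathbb R$, so the envelope is the maximum of the lower facets.

The inequality $w\ge A(x)$ is valid for this polyhedron exactly when $A\le f$ at the vertices of $\mathbf x$. The face it then defines is the convex hull of the points $(v,f(v))$ with $A(v)=f(v)$. This face has dimension three exactly when those vertices are not coplanar. □
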